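\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Approximating Wireless Capacity with Interference Cancellation: The Value of Improved Technology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The capacity of a wireless network is the largest number of links that can succeed at the same time. In the SINR model it can be approximated within a constant factor when receivers treat interference as noise. Interference cancellation can raise the capacity by a factor of $\Theta(\log\Delta)$, where $\Delta$ is the longest link length divided by the shortest sender--receiver distance. No approximation ratio better than this gap appears to be known.

We give a randomized constant-factor approximation for capacity with interference cancellation and uniform power. It works in every metric space, with any noise, and for every fixed path-loss exponent $\alpha>0$ and threshold $\beta>1$. The analysis identifies the one configuration through which cancellation gains more than a constant factor under uniform power: links of exponentially growing lengths whose receivers nearly coincide. When senders may also choose powers in $[1,P_{\max}]$, we give an $O(\log\log P_{\max})$-approximation for networks in the plane with $\alpha>2$. This ratio depends neither on $\Delta$ nor on the number of links.
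\end{abstract}

\section{Introduction}

A receiver that hears a strong interfering signal can decode it, subtract it, and continue with what is left. This technique, \emph{interference cancellation} (IC), changes which links can share a channel. Dinitz and Parter~\cite{DP13} studied its effect on arbitrary networks in the SINR model, both alone and together with power control (PIC). They showed that IC can increase the capacity by a factor of $\Theta(\log\Delta)$, and PIC by a factor of $\Theta(\log(\Delta P_{\max}))$. They also showed that self-interested links may miss this entire gain. Adding power control to a network that already has IC can even make its equilibria worse by a factor of $\Omega(\log\Delta)$, a form of Braess's paradox.

These are worst-case bounds, and they leave two questions about any particular network. How much is cancellation worth there? And if selfish play does not collect the gain, can an efficient algorithm collect it? The standard algorithms rely on interference being additive, so that a stronger interferer is always worse. Cancellation breaks this rule. Many strong interferers can be harmless, while two of equal strength can be fatal.

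\subsection{Our Results}

Throughout, $\alpha>0$ and $\beta>1$ are fixed, hidden constants depend only on them, and the noise is arbitrary. Our algorithms are centralized and randomized. They always return a feasible solution, and their approximation ratios refer to its expected size.

\begin{theorem}\label{thm:ic}
In every metric space, capacity with interference cancellation and uniform power has a polynomial-time $O(1)$-approximation.
\end{theorem}

The proof also shows where the gain comes from. Let $\gamma$ be the small constant fixed in Section~\ref{sec:model}. An \emph{uplink} is a sequence of links, each at least twice as long as the previous one, whose receivers all lie within $\gamma$ times the shortest length of a common point. Let $\kappa(L)$ be the size of a largest uplink in the network $L$, ignoring links that noise alone defeats. Let $\OPT^{IC}$ and $\OPT$ be the uniform-power capacities with and without cancellation.

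\begin{theorem}\label{thm:structure}
For every network $L$ in a metric space, the largest value of $\OPT^{IC}(L')/\OPT(L')$ over subnetworks $L'\subseteq L$ of nonzero capacity is $\Theta(\kappa(L))$.
\end{theorem}

We always have $\kappa(L)\le 1+\log\Delta$. Dinitz and Parter asked which topologies are susceptible to the paradox. For their logarithmic paradox we obtain a necessary condition: under the usual noise margin, adding power control to IC costs a factor of at most $O(\kappa(L))$ (Corollary~\ref{cor:braess}).

Power control makes the problem harder, since senders can now create the differences in strength that cancellation needs. A large gain no longer requires the receivers to be close together.

\begin{theorem}\label{thm:pic}
In the Euclidean plane with $\alpha>2$, capacity with interference cancellation and powers in $[1,P_{\max}]$ has a polynomial-time $O(\log\log(4P_{\max}))$-approximation.
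\end{theorem}

We do not know whether a constant ratio is possible here.

Both algorithms divide an optimal solution according to how many signals each receiver decodes. Receivers that decode many more than $\log P_{\max}$ signals must gather in tight groups, and we pack such groups with a linear program (Section~\ref{sec:ic}). Under uniform power the other links gain only a constant factor from cancellation. Under power control we bound their number by a greedy procedure that gives each link a disk of its own, possibly much larger than the link. Where these disks rarely overlap, power control alone is enough (Section~\ref{sec:pc}). Where many overlap, we find links whose receivers can all decode in one common order (Section~\ref{sec:pic}).

\subsection{Related Work}

Without cancellation, Goussevskaia et al.~\cite{GHWW09} gave a constant-factor approximation for uniform power in the plane, and Halld\'orsson and Mitra~\cite{HM11,HM12} gave one for all metrics. Kesselheim gave constant-factor approximations for power control, with unrestricted powers~\cite{K11} and with an upper limit on the power~\cite{K12}. The game-theoretic study of capacity was developed in~\cite{AD09,Din10,AM11}.

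With cancellation, Yuan et al.~\cite{YAC13} proved NP-hardness for general gain matrices and gave integer programs. Goussevskaia and Wattenhofer~\cite{GW12} proved that geometric scheduling is NP-hard and evaluated an algorithm by simulation. Mollanoori and Ghaderi~\cite{MG11} studied scheduling at a single receiver, and Avin et al.~\cite{ACH12} studied the geometry of reception zones.

The best worst-case ratio that we know of comes from~\cite{DP13}, where it is shown that giving up cancellation loses a factor of $O(\log(\Delta P_{\max}))$. For uniform power this yields an $O(\log\Delta)$-approximation. No algorithm that gives up cancellation can do better, and on $n$ links its loss can be $\Omega(n)$. Exponential chains of senders appear as examples in~\cite{ACH12,DP13}; the new part of Theorem~\ref{thm:structure} is its upper bound.

We borrow several tools. Lemma~\ref{lem:amenable} is the amenability argument of \'Asgeirsson and Mitra~\cite{AM11}. The rounding in Lemma~\ref{lem:pack} follows~\cite{HM12}, and the charging in Lemma~\ref{lem:sweep} follows~\cite{K11}. The powers in Section~\ref{sec:pc} are a transposed form of Kesselheim's recursion, and we verify their feasibility by his method. The bound on their range is a discrete analogue of an estimate of Frazier, Nazarov, and Verbitsky~\cite[Theorem~3.1]{FNV14}, which we prove directly in the form that we need.

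\section{Preliminaries}

\subsection{The Communication Model}\label{sec:model}

A network $L$ consists of $n$ links in a metric space. Link $i$ has sender $s_i$ and receiver $r_i$. We write $d_{i,j}=d(s_i,r_j)$ and $d_i=d_{i,i}$, scale so that $\min d_{i,j}=1$, and set $\Delta=\max d_i$. Logarithms are to base $2$ unless marked otherwise.

We abbreviate the integer $P_{\max}$ to $P$ and put $K=2+\lceil\log P\rceil$. An active link $i$ uses a power $P_i\in[1,P]$. Our algorithms use integer powers, as in~\cite{DP13}, while the optimum may use real ones. After rescaling the noise, uniform power is the case $P=1$. Polynomial time means polynomially many real-number operations in $n$, $\log\Delta$ and $\log P$.

The signal of $i$ at $r_j$ is $P_{i,j}=P_i/d_{i,j}^\alpha$, and $\sigma_j=P_{j,j}$ is the signal that $r_j$ wants. The noise is $\eta\ge0$. We discard every link with $P/d_i^\alpha<\beta\eta$, since it can never succeed. Given a set $S$ of active links, $r_j$ must decode the links in
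\[
D_j=\{i\in S: P_{i,j}\ge\sigma_j\},
\]
strongest first. We call $S$, with its powers, \emph{feasible} if for all $j\in S$ and $i\in D_j$,
\[
P_{i,j}\ \ge\ \beta\Big(\eta+\sum_{u\in S\setminus\{i\}:\ P_{u,j}\le P_{i,j}}P_{u,j}\Big).
\]
Equal signals therefore block each other, as they do in the examples of~\cite{DP13}. Subsets of feasible sets are feasible. A set is feasible \emph{without cancellation} if moreover $D_j=\{j\}$ for every $j$. Thus $\OPT$ is the largest size of such a set when all powers equal $P$.

\begin{fact}[\cite{HM11,HM12}]\label{fact:hm}
In every metric space and with any noise, $\OPT$ has a polynomial-time $O(1)$-approximation.
\end{fact}

Fix $\gamma\in(0,1/8]$ with $(1-2\gamma)^{-\alpha}\le\sqrt\beta$. Multiplying a distance by a factor in $[1-2\gamma,1+2\gamma]$ then changes a signal by a factor of at most $\sqrt\beta$.

\begin{observation}\label{obs:basic}
Let $S$ be feasible and let $j\in S$.
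\begin{enumerate}
\item[(a)] At $r_j$, each signal from $D_j$ differs from every other signal by a factor of at least $\beta$.
\item[(b)] $\eta+\sum_{u\in S\setminus D_j}P_{u,j}\le\sigma_j/\beta$.
\item[(c)] For $t>0$ and $\theta\ge1$, at most $1+\log_\beta(P\theta^\alpha)$ links $i\in D_j$ have $d_{i,j}\in[t,\theta t]$.
\item[(d)] Let $i,u\in S$ be distinct. If their senders lie within $\gamma d_i$ and $\gamma d_u$, respectively, of a common point, then $P_i$ and $P_u$ differ by a factor of at least $\sqrt\beta$. If their receivers do, the same holds for $\sigma_i$ and $\sigma_u$.
\end{enumerate}
\end{observation}
\begin{proof}
Parts (a) and (b) follow from the definition, and (c) follows from (a). For (d), assume $d_i\ge d_u$. In the first case $d_{u,i}\in(1\pm2\gamma)d_i$, and we apply (a) at $r_i$. In the second case $d_{i,u}\in(1\pm2\gamma)d_i$, and we apply (a) at $r_u$.\qed
\end{proof}

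\subsection{Loads and Ladders}

For the ball $(c,\rho)$ with center $c$ and radius $\rho$, let
\[
f_{c,\rho}(x)=\min\{1,(\rho/d(c,x))^\alpha\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:shift}
f_{c,\rho}(x)\le(1+\theta)^\alpha f_{c',\rho}(x')\quad\text{whenever}\quad d(c,c')+d(x,x')\le\theta\rho .
\end{equation}
The \emph{load} of a family of balls $(c_a,\rho_a)$ is $\sup_x\sum_a f_{c_a,\rho_a}(x)$.

\begin{lemma}\label{lem:amenable}
If $N$ balls satisfy $\sum_{a,b}f_{c_a,\rho_a}(c_b)\le\theta N$, then some subfamily of at least $N/2$ balls has load at most $2^{\alpha+1}\theta$.
\end{lemma}
\begin{proof}
Keep the balls $b$ with $\sum_a f_{c_a,\rho_a}(c_b)\le2\theta$. Given $x$, let $c_b$ be a nearest kept center. Every kept $a$ has $d(c_a,c_b)\le2d(c_a,x)$, and so $f_{c_a,\rho_a}(x)\le2^\alpha f_{c_a,\rho_a}(c_b)$.\qed
\end{proof}

A \emph{ladder} is a sequence of links, with powers, such that at every one of its receivers each signal in the sequence is at least $4\beta$ times the previous one. Its \emph{floor} is the weakest signal that one of its receivers gets from one of its senders.

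\begin{observation}\label{obs:ladder}
All links of a ladder with floor $\phi$ succeed if, at each of its receivers, the noise and the signals from outside the ladder total at most $\phi/(2\beta)$.
\end{observation}
\begin{proof}
No outside signal has to be decoded. The ladder signals weaker than a given ladder signal sum to at most $1/(4\beta-1)\le1/(2\beta)$ times that signal.\qed
\end{proof}

\section{Interference Cancellation}\label{sec:ic}

This section proves Theorems~\ref{thm:ic} and~\ref{thm:structure}. The metric and $\alpha$ are arbitrary. We state the lemmas for general $P$, because Section~\ref{sec:pic} uses them again. We start with receivers that cancel little.

\begin{lemma}\label{lem:bounded}
If $S$ is feasible, all its powers are at least $P/8$, and $|D_j|=O(1)$ for all $j\in S$, then $|S|=O(\OPT)$.
\end{lemma}
\begin{proof}
The graph joining each $j$ to $D_j\setminus\{j\}$ has $O(|S|)$ edges, so it has an independent set $A$ of size $\Omega(|S|)$. By Observation~\ref{obs:basic}(b), each $j\in A$ satisfies
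\[
\sum_{i\in A\setminus\{j\}}P/d_{i,j}^\alpha\le8\big(P/(\beta d_j^\alpha)-\eta\big).
\]
Activate each link of $A$ at power $P$ independently with probability $1/16$. By Markov's inequality, an active link succeeds without cancellation with probability at least $1/2$.\qed
\end{proof}

A \emph{cell} of size $k$ is a ladder of $k$ links with integer powers in $[1,P]$, together with a ball $(c,R)$. We require that all its endpoints lie within $R/4$ of $c$ and that its floor be at least $2\beta(\eta+kP/R^\alpha)$. The load of a family of cells is the load of their balls.

\begin{lemma}\label{lem:pack}
Suppose that a given list of cells has a subfamily of total size $W$ and load $O(1)$. Then we can find in polynomial time a feasible union of cells of expected size $\Omega(W)$. Each of these cells meets the condition of Observation~\ref{obs:ladder}.
\end{lemma}
\begin{proof}
Let cell $a$ have size $k_a$, and write $f_a=f_{c_a,R_a}$. Maximize $\sum_ak_ay_a$ subject to $y\ge0$ and $\sum_ay_af_a(c_b)\le1$ for every listed cell $b$. The optimum $W^*$ is $\Omega(W)$. Select each cell $a$ independently with probability $\varepsilon y_a$, where $\varepsilon=1/(2+2^{\alpha+1})$. For a selected cell $a$ let
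\[
X_a=\sum_{b\ne a\text{ selected}}\big(k_af_b(c_a)+2^\alpha k_bf_a(c_b)\big),
\]
and drop $a$ if $X_a\ge k_a$. The dropped cells have total size at most $\sum_aX_a$, whose expectation is at most $(1+2^\alpha)\varepsilon^2W^*=\varepsilon W^*/2$. So the expected size kept is at least $\varepsilon W^*/2$.

Two kept cells $a,b$ have $f_a(c_b)<1$ and $f_b(c_a)<1$. Hence $d(c_a,c_b)>\max\{R_a,R_b\}$, and their endpoints are at least $d(c_a,c_b)/2$ apart. The outside signals at a receiver of $a$ therefore total at most $PR_a^{-\alpha}\sum_b2^\alpha k_bf_a(c_b)<k_aP/R_a^\alpha$.\qed
\end{proof}

Let $m=CK$, where $C$ is a sufficiently large integer constant. A link $j$ of a feasible set is \emph{deep} if $|D_j|\ge2m$, and \emph{shallow} otherwise.

\begin{lemma}\label{lem:deep}
We can compute in polynomial time a list of cells with the following property. For every feasible set $S$ in which at least half the links are deep, the list has a subfamily of total size $\Omega(|S|)$ and load $O(1)$.
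\end{lemma}
\begin{proof}
\emph{The list.} A \emph{slot} is an integer $q$ with $\lfloor-\alpha\log\Delta\rfloor\le q\le\log P$. Link $i$ \emph{fits} slot $q$ if $p/d_i^\alpha\in[2^q,2^{q+1})$ for some integer $p\in[1,P]$. Enumerate a receiver $c$, a distance $t$ from $c$ to some receiver, and a slot $q_0$. Call link $i$ \emph{eligible} if $d(c,r_i)\le t\le\gamma d_i$. Compute a maximum matching of eligible links to slots $q\ge q_0$ that they fit, and give the matched links the corresponding powers.

Every eligible receiver hears a matched link $i$ within a factor $\sqrt\beta$ of $P_i/d_i^\alpha$. Keep the links whose slots lie in the most popular residue class modulo $\lceil\log(8\beta^2)\rceil$. They form a ladder with floor at least $2^{q_0}/\sqrt\beta$. For every possible $k$, list $k$ of its links as a cell with center $c$ and the least valid radius, if there is one.

\emph{Deep receivers form groups.} For a deep link $j$, let $N_j$ consist of the $m$ links of $D_j$ whose senders are nearest to $r_j$, and let $t_j$ be the largest of these $m$ distances. Every $i\in D_j$ has $d_{i,j}\le P^{1/\alpha}d_j$, and at least $m+1$ of them have $d_{i,j}\ge t_j$. For large $C$, Observation~\ref{obs:basic}(c) gives
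\[
(d_j/t_j)^\alpha\ge\beta^m/P^2\ge P(2/\gamma)^\alpha .
\]
Hence $2t_j\le\gamma d_j$, and every link of $S$ whose sender is within $6t_j$ of $r_j$ belongs to $D_j$. We also take $C$ large enough that
\begin{equation}\label{eq:m}
m>1+\log_\beta(7^\alpha P).
\end{equation}

Process the deep links in order of nondecreasing $t_j$. If some existing group has a head $a$ with $d(r_j,r_a)\le4t_j$, put $j$ in one such group. Otherwise start a new group with head $j$. Distinct heads satisfy $d(r_a,r_b)>4\max\{t_a,t_b\}$. Their sets $N_a$ are thus disjoint, and there are at most $|S|/m$ groups. Discard the groups with fewer than $m/4$ links. At least $|S|/4$ links remain.

Every member $j$ of the group of $a$ has $d(r_j,r_a)\le2t_a$. Indeed, suppose that $d=d(r_j,r_a)>2t_a$. Then the senders of $N_a$ are at distances in $[d/2,3d/2]$ from $r_j$, and $3d/2\le6t_j$. So $N_a\subseteq D_j$, contradicting \eqref{eq:m} and Observation~\ref{obs:basic}(c).

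Since $2t_a\le2t_j\le\gamma d_j$, Observation~\ref{obs:basic}(d) shows that the values $\sigma_j$ within a group differ pairwise by factors of at least $\sqrt\beta$.

\emph{Groups are far apart.} Let $j$ be the member of the group of $a$ with the least $\sigma_j$, and put $\rho_a=\sigma_j^{-1/\alpha}$. Let $b$ be another head and $d=d(r_a,r_b)$. The senders of $N_b$ are at distances in $[d/4,7d/4]$ from $r_j$, so by \eqref{eq:m} one of them is not decoded by $r_j$. Its signal there is at least $(2d)^{-\alpha}$. Observation~\ref{obs:basic}(b) now gives
\begin{equation}\label{eq:heads}
\sum_{b\ne a}\big(\rho_a/d(r_a,r_b)\big)^\alpha\le2^\alpha .
\end{equation}

\emph{Each group yields a cell.} Suppose that the group of $a$ has $g$ links. Take $c=r_a$, and let $t$ be the largest distance from $c$ to a receiver of the group. The whole group is then eligible. Its $\lceil g/2\rceil$ strongest members have $\sigma_j\ge\beta^{g/5}\rho_a^{-\alpha}$. When their powers are rounded down to integers, they occupy $\Omega(g)$ distinct slots. Let $q_0$ be the lowest of these slots.

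For these parameters our construction produces a ladder of $k$ links, where $\Omega(g)\le k\le g$, with floor
\[
\phi\ge\beta^{g/5}\rho_a^{-\alpha}/(4\sqrt\beta).
\]
Since $\rho_a^{-\alpha}\ge\beta\eta$ and $g\ge CK/4$, we have $\phi\ge4\beta\eta$. All endpoints of the ladder lie within $2(P/\phi)^{1/\alpha}$ of $c$. It is therefore listed as a cell, with a radius $R_a$ satisfying
\begin{equation}\label{eq:slack}
R_a^\alpha\le\max\{8^\alpha,4\beta g\}\,P/\phi\le(\rho_a/4)^\alpha/g .
\end{equation}
The last inequality holds for large $C$, because $P\le2^K$ and $g\ge CK/4$.

\emph{The load.} Let class $e$ consist of the groups with $2^e\le g<2^{e+1}$. By \eqref{eq:heads} and Lemma~\ref{lem:amenable}, we can keep half the groups of each class so that their balls $(r_a,\rho_a)$ have load $O(1)$. The kept cells have total size $\Omega(|S|)$.

Fix a point $x$. By \eqref{eq:heads} we have $d(r_a,r_b)\ge\max\{\rho_a,\rho_b\}/2$, so at most one head has $d(x,r_a)<\rho_a/4$. For any other head in class $e$, \eqref{eq:slack} gives $f_{r_a,R_a}(x)\le2^{-e}f_{r_a,\rho_a}(x)$. The load of the kept cells is thus at most $1+\sum_eO(2^{-e})=O(1)$.\qed
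\end{proof}

\begin{proof}[of Theorem~\ref{thm:ic}]
Run the algorithm of Fact~\ref{fact:hm}, apply Lemma~\ref{lem:pack} to the list of Lemma~\ref{lem:deep}, and return the larger solution. Let $S$ be optimal. If at least half its links are deep, the second solution has expected size $\Omega(|S|)$. Otherwise Lemma~\ref{lem:bounded} applies to the shallow links, since $P=1$ and $m=O(1)$. Then the first solution has size $\Omega(|S|)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:structure}]
Apply the preceding proof to $L'$. Either $\OPT^{IC}(L')=O(\OPT(L'))$, or some outcome of Lemma~\ref{lem:pack} has $\Omega(\OPT^{IC}(L'))$ links. Since $P=1$ and the links of a listed cell occupy distinct slots, a constant fraction of each cell is an uplink. So each cell has size $O(\kappa(L))$. Keeping one link per cell gives a set that is feasible without cancellation. This proves the upper bound.

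For the lower bound let $L'$ be a largest uplink. Of any two of its links, the receiver of the longer one is closer to the other sender than to its own. Hence $\OPT(L')=1$. On the other hand, all its receivers hear link $i$ within a factor $\sqrt\beta$ of $d_i^{-\alpha}$, so a constant fraction of $L'$ is a ladder. After we remove the longest link of this ladder, its floor is at least $2\beta\eta$. Observation~\ref{obs:ladder} gives $\OPT^{IC}(L')=\Omega(\kappa(L))$.\qed
\end{proof}

We can now sharpen two bounds on the game of~\cite{DP13}. In that game a link earns $1$ for a success, $-1$ for a failure, and $0$ for silence. Let $\mathcal N_{\min}$ and $\mathcal N_{\max}$ be the least and greatest average number of successes in a history in which all links have sufficiently small regret, with a superscript for the technology.

\begin{corollary}\label{cor:braess}
Let $L$ be a network in the plane with $P_{\max}/d_i^\alpha\ge2\beta\eta$ for all $i$. Then both the price of total anarchy $\OPT^{IC}(L)/\mathcal N^{IC}_{\min}(L)$ and the ratio $\mathcal N^{IC}_{\max}(L)/\mathcal N^{PIC}_{\min}(L)$ are $O(\kappa(L))$.
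\end{corollary}
\begin{proof}
By~\cite{AM11,DP13}, both denominators are $\Omega(\OPT(L))$. Both numerators are at most $\OPT^{IC}(L)$, so Theorem~\ref{thm:structure} applies.\qed
\end{proof}

\section{Power Control}\label{sec:pc}

From now on the network lies in the plane and $\alpha>2$. Until the final proof we assume $P>8$, so that $K\le2\log P$. Call link $i$ \emph{weak} if $P/d_i^\alpha<8\beta\eta$.

This section uses no cancellation. It shows that, for well-separated links, a power range of $P$ can absorb about $\log P$ times as much interference as uniform power can. Write $\delta_{iu}=d(s_i,s_u)$ and $\omega_i=d_i^\alpha$.

\begin{theorem}\label{thm:pc}
Let $I$ be a set of links, none of them weak. Suppose that $\delta_{iu}\ge4\max\{d_i,d_u\}$ for all distinct $i,u\in I$, and that $\sum_{i\ne u}\omega_i/\delta_{iu}^\alpha\le2K|I|$, summing over ordered pairs. Then we can find in polynomial time a subset of expected size $\Omega(|I|)$, with integer powers in $[1,P]$, that is feasible without cancellation.
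\end{theorem}
\begin{proof}
Order the links by length, breaking ties arbitrarily, and write $i\prec u$ if $i$ comes first. The senders of $i$ and of the links $u\succ i$ are pairwise at least $4d_i$ apart. Since $\alpha>2$, summing over annuli gives $\sum_{u\succ i}\omega_i/\delta_{iu}^\alpha=O(1)$.

Let $B=48\cdot2^\alpha\beta$, and let $\varepsilon\le B^{-2}$ be a small constant chosen below. Sample the links with a small constant probability, and delete each sampled link $i$ that violates one of the inequalities
\begin{equation}\label{eq:thin}
\sum_{u\ne i}\frac{\min\{\omega_i,\omega_u\}}{\delta_{iu}^\alpha}\le\varepsilon,
\qquad
\sum_{u\ne i}\frac{\omega_u}{\delta_{iu}^\alpha}\le\varepsilon K
\end{equation}
within the sample. By Markov's inequality, $\Omega(|I|)$ links survive in expectation. All sums below range over the survivors. Starting from the longest link, define
\[
z_j=1+B\sum_{i\succ j}\frac{y_i}{\delta_{ij}^\alpha},\qquad y_j=z_j\omega_j,
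\]
and give link $j$ the power $P/z_j$.

\emph{Interference.} Let $H_j=\sum_{i\ne j}y_i/\delta_{ij}^\alpha$. The links $i\succ j$ contribute at most $z_j/B$. Expanding $y_i$ for the other links gives
\[
H_j\le\frac{z_j}B+\varepsilon+B\sum_uy_u\sum_{i\prec j,\ i\prec u}\frac{\omega_i}{\delta_{ij}^\alpha\delta_{iu}^\alpha}.
\]
The term $u=j$ contributes at most $B\varepsilon z_j$, because $\omega_j\le\delta_{ij}^\alpha$. For $u\ne j$, one of $\delta_{ij}$ and $\delta_{iu}$ is at least $\delta_{ju}/2$, so by \eqref{eq:thin} the inner sum is at most $2^{\alpha+1}\varepsilon/\delta_{ju}^\alpha$. These terms contribute at most $2^{\alpha+1}B\varepsilon H_j\le H_j/2$. Hence $H_j\le6z_j/B$.

The ratio of interference to signal at $r_i$ is at most $2^\alpha\sum_{j\ne i}y_i/(z_j\delta_{ij}^\alpha)$. Its average over $i$ is at most $6\cdot2^\alpha/B=1/(8\beta)$. We keep the links at which it is at most $1/(4\beta)$, which are at least half of the survivors.

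\emph{Noise.} By \eqref{eq:thin}, $y_j\le\omega_j+B\varepsilon\max_iy_i$. So $\max_iy_i\le2\max_i\omega_i$. As no link is weak, every signal $P/y_j$ is at least $4\beta\eta$.

\emph{Range.} Fix $j$. Summing only over $i\succ j$, define
\[
M(t)=\sum_{\delta_{ij}\le t}\omega_i,\qquad Y(t)=\sum_{\delta_{ij}\le t}y_i,\qquad Z(t)=1+B\sum_{\delta_{ij}>t}\frac{y_i}{\delta_{ij}^\alpha}.
\]
In $Y(t)$, expand each $y_i$ as $\omega_i+B\sum_{u\succ i}y_u\omega_i/\delta_{iu}^\alpha$. By \eqref{eq:thin}, the links $u$ with $\delta_{uj}\le2t$ contribute at most $B\varepsilon Y(2t)$. The others have $\delta_{iu}\ge\delta_{uj}/2$. Since $Z$ is nonincreasing, we get
\[
Y(t)\le2^\alpha M(t)Z(t)+B\varepsilon Y(2t).
\]
So $a(t)=Y(t)/(t^\alpha Z(t))$ satisfies $a(t)\le2^\alpha M(t)/t^\alpha+a(2t)/2$. Sum over all $t=2^q$ with $q\in\mathbb Z$. The sums converge, and $\sum_tM(t)/t^\alpha\le2\varepsilon K$ by \eqref{eq:thin}. Thus $\sum_ta(t)\le2^{\alpha+2}\varepsilon K$.

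By definition, $Z(t/2)\le Z(t)(1+2^\alpha Ba(t))$. Moreover $Z(t)=1$ for large $t$ and $Z(t)=z_j$ for small $t$. It follows that
\[
z_j\le\exp(4^{\alpha+1}B\varepsilon K)\le2^{K/2}\le P
\]
if $\varepsilon$ is small enough. So all powers lie in $[1,P]$. Rounding them down to integers at most halves each signal. At every kept link, the interference and the noise are then each at most $1/(2\beta)$ times the signal.\qed
\end{proof}

\section{Power Control with Interference Cancellation}\label{sec:pic}

We now prove Theorem~\ref{thm:pic}. Lemmas~\ref{lem:pack} and~\ref{lem:deep} already handle deep links. A shallow link may still cancel $\Theta(\log P)$ signals, so shallow links need a new argument.

\subsection{An Upper Bound for Shallow Links}

Let $h(x)=\lceil\log_{10}x\rceil$ and $R_{\max}=\min\{(P/(\beta\eta))^{1/\alpha},P^{1/\alpha}\Delta\}$, where the first term is infinite if $\eta=0$.

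The following \emph{sweep} builds a set $G$, initially empty. For each level $h=0,1,\dots,h(R_{\max})$, consider in turn every link $i\notin G$ that is not weak and has $d_i\le10^h$. Add $i$ to $G$, at level $h$ and with radius $b_i=10^h$, if both of the following hold.
\begin{enumerate}
\item[(G1)] No link already added at level $h$ has its sender within $10^{h+1}$ of $s_i$.
\item[(G2)] The links added so far satisfy $\sum_{u\in G}f_{s_i,10^h}(s_u)\le K$.
\end{enumerate}
A rejected link tries again at the next level. The set $G$ need not be feasible, but it bounds the size of the feasible sets that concern us.

\begin{lemma}\label{lem:sweep}
If $S$ is feasible and has no deep or weak link, then $|S|=O(|G|)$.
\end{lemma}
\begin{proof}
We find a subset $S'$ of size $\Omega(|S|)$ and integers $h_i\in[h(d_i),h(R_{\max})]$, for $i\in S'$, with two properties.
\begin{enumerate}
\item[(i)] For each $h$, any disk of radius $10^{h+1}$ contains the senders of $O(1)$ links with $h_i=h$.
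\item[(ii)] The balls $(s_i,10^{h_i})$ have load $O(K)$.
\end{enumerate}
This is enough. Every $i\in S'\setminus G$ was rejected at level $h_i$. By (i), only $O(|G|)$ of these links failed (G1). Each of the others has $\sum_{u\in G}f_{s_i,10^{h_i}}(s_u)>K$, so by (ii) there are only $O(|G|)$ of them.

\emph{Clusters.} Repeat the following until $S$ is exhausted. Choose as \emph{leader} a remaining link $j$ with the least $\sigma_j$, and remove all remaining links $i$ with $P_{i,j}\ge\sigma_j/2^\alpha$. Those among them that lie in $D_j$ form the cluster $A_j$. It contains $j$, and by Observation~\ref{obs:basic}(b) it omits at most $2^\alpha$ of the removed links. The clusters thus hold $\Omega(|S|)$ links.

For $i\in A_j$ put $R_i=(P_i/\sigma_j)^{1/\alpha}$. Then $\max\{d_i,d_{i,j}\}\le R_i\le R_{\max}$. If $u$ lies in a later cluster $A_{j'}$, then $u\notin D_j$ and $d_{u,j}>2(P_u/\sigma_j)^{1/\alpha}\ge2R_u$. Therefore
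\begin{equation}\label{eq:leaders}
d(r_j,r_{j'})>R_u .
\end{equation}

\emph{Levels.} Call an integer $h$ \emph{allowed} for $i\in A_j$ if
\[
\max\{h(d_i),\ h(d_{i,j}),\ h(R_i)-2m\}\le h\le h(R_i).
\]
We choose allowed levels $h_i$ so that $O(1)$ links of $A_j$ share any level.

The links with $d_{i,j}\le\gamma d_i$ take $h_i=h(R_i)$. By Observation~\ref{obs:basic}(d) their powers differ by factors of at least $\sqrt\beta$, so $O(1)$ of them share a level.

Sort the other links of $A_j$ by increasing $P_{i,j}$. By Observation~\ref{obs:basic}(a), the $t$-th one has $R_i\ge\beta^{(t-1)/\alpha}d_{i,j}$. It also has $d_i<d_{i,j}/\gamma$ and $t<2m$. It therefore has $\Omega(t)$ allowed levels, and always at least one. Give it the allowed level that is least used by its $t-1$ predecessors. This level has been used $O(1)$ times.

A link with $h_i=h$ has its sender within $10^h$ of its leader's receiver, and has $R_i>10^{h-1}$. By \eqref{eq:leaders}, the leaders of such links have receivers more than $10^{h-1}$ apart. An area argument now gives (i).

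\emph{Load.} For $i\in A_j$ put $V_i=\sigma_j10^{\alpha h_i}$. Then $10^{-2m\alpha}P_i\le V_i\le10^\alpha P_i$. Grouping the links by $\lfloor\log V_i\rfloor$ thus gives $O(K)$ classes. Each class has $O(1)$ links in each cluster.

Let $i\in A_j$, and let $u$ be a link of the same class in a later cluster. Both $10^{h_i}$ and $10^{h_u}$ are at most $\rho=(2V_u/\sigma_j)^{1/\alpha}$, and $d(s_i,r_j)\le\rho$. By \eqref{eq:shift},
\[
f_{s_i,10^{h_i}}(s_u)+f_{s_u,10^{h_u}}(s_i)\le2f_{s_i,\rho}(s_u)\le2^{\alpha+1}(\rho/d_{u,j})^\alpha=O(P_{u,j}/\sigma_j).
\]
By Observation~\ref{obs:basic}(b), the sum over all such $u$ is $O(1)$. Lemma~\ref{lem:amenable} therefore keeps half of each class with load $O(1)$. The kept links form $S'$, and (ii) follows.\qed
\end{proof}

\subsection{From Overlapping Disks to Ladders}

Let $k\ge8$ be a power of two. A \emph{$k$-stack} consists of $k$ links of $G$ and a \emph{center} $x$, which is the sender of some link of $G$, such that each of the $k$ links has
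\[
d(s_i,x)\le(5-1/k)\,b_i .
\]
By (G1) these links have distinct levels. We list them by increasing level as $v_1,\dots,v_k$. All their senders are within $6b_{v_k}$ of $s_{v_k}$. So (G2) gives $k\le1+6^\alpha K\le\nu\log P$, where $\nu=3\cdot6^\alpha$.

The links of a stack may be much shorter than their radii and may lie anywhere in their disks. However, a link gets a large radius only because other links blocked it at every smaller one. The next lemma builds a ladder with the help of these blockers.

\begin{lemma}\label{lem:stack}
Given a $k$-stack with center $x$ and $k\ge2\nu$, let $b^*=b_{v_{k/4}}$. We can find in polynomial time a ladder with between $\Omega(k)$ and $k$ links, with all endpoints within $20b^*$ of $x$, and with integer powers in $[2^{-k/\nu}P,P]$.
\end{lemma}
\begin{proof}
\emph{A forest of blockers.} Suppose that $i\in G$ and $d_i\le10^h<b_i$. The sum in (G2) grows with both time and level, so $i$ satisfied (G2) at level $h$. Hence it failed (G1) there. Fix a link of level $h$ whose sender is within $10^{h+1}$ of $s_i$, and call it the level-$h$ \emph{blocker} of $i$.

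Let $U$ be the closure of $\{v_1,\dots,v_{k/4}\}$ under taking blockers. We make $U$ a forest with roots $v_1,\dots,v_{k/4}$. Any other $u\in U$ is the level-$h$ blocker of some $i\in U$. Its parent is the level-$(h+1)$ blocker of $i$, or $i$ itself if $i$ has level $h+1$.

A parent $w$ is one level above its child, and their senders are at most $11b_w$ apart. So every descendant of $w$ has its sender within $13b_w$ of $s_w$, and within $18b_w$ of $x$ if $w$ is a root. In particular, all endpoints of $U$ are within $20b^*$ of $x$.

\emph{A walk through balls.} Start with the sequence of balls $(x,b^*),(x,b^*/10),\dots,(x,1)$, whose steps we call \emph{free}. For each root $v$, insert a detour at $(x,b_v)$. The detour steps to $(s_v,b_v)$, follows an Euler tour of the tree of $v$ through the balls $(s_u,b_u)$, and steps back. The detours make $2|U|$ \emph{paid} steps in total.

For a ball $z=(y,b)$ let $\psi_z(r)=d(y,r)+b$. For every point $r$, a free step does not increase $\psi_z(r)$. A paid step from $(y,b)$ to $(y',b')$ has $d(y,y')+b'\le120b$, so it multiplies $\psi_z(r)$ by at most $120$.

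Let $\lambda(r)$ be the minimum of $\psi_z(r)$ over the walk. This function is positive and $1$-Lipschitz. Let $i\in U$ and $\lambda_i=\lambda(s_i)$. The walk has a ball of radius $10^{h(d_i)}\le b^*$ belonging to $i$ or to one of its blockers. Hence
\begin{equation}\label{eq:lambda}
\lambda_i\le11\cdot10^{h(d_i)},\quad\text{so}\quad\lambda_i<110d_i\quad\text{and}\quad\lambda_i\le11b^* .
\end{equation}
Take a ball that attains $\lambda_i$, and let $b$ be the largest power of ten not exceeding $\min\{\lambda_i,b^*\}$. Then $b$ is at least the radius of that ball, and $\lambda_i/11\le b\le\lambda_i$. Let $z_i$ be the ancestor of that ball with radius $b$ (possibly the ball itself), or $(x,b)$ if there is none. The ball $z_i$ is on the walk, and its center is within $19\lambda_i$ of $s_i$. For an absolute constant $C_0$, it follows that
\begin{equation}\label{eq:anchor}
\psi_{z_i}(r)/C_0\le d(s_i,r)\le C_0\,\psi_{z_i}(r)\quad\text{whenever}\quad d(s_i,r)\ge\lambda_i/1000 .
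\end{equation}

\emph{Separating senders from receivers.} For a point $r$, let $Q(r)$ be the dyadic square containing $r$ whose side lies in $(\lambda(r)/2000,\lambda(r)/1000]$. For $i\in U$, let $\mathcal Q_i$ be the set of dyadic squares that have side in $[\lambda_i/4000,\lambda_i/500]$ and meet the disk of radius $\lambda_i/1000$ around $s_i$. This set has $O(1)$ members. Since $\lambda$ is $1$-Lipschitz, it contains $Q(r)$ for every $r$ in that disk. All its squares lie within $\lambda_i/200$ of $s_i$, so $Q(r_i)\notin\mathcal Q_i$ by \eqref{eq:lambda}.

Color the squares red or blue independently and uniformly at random. Keep $i$ if $Q(r_i)$ is blue and all of $\mathcal Q_i$ is red. Each link is kept with constant probability, and the method of conditional expectations finds a coloring that keeps $\Omega(|U|)$ links. For all kept $i$ and $j$, including $i=j$, we have $d(s_i,r_j)>\lambda_i/1000$. So \eqref{eq:anchor} applies to every kept sender and every kept receiver.

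\emph{Powers.} Number the kept links $1,\dots,N$ in the order in which their balls $z_i$ first occur on the walk, breaking ties arbitrarily. Let $p_i$ be the number of paid steps before that occurrence. At every kept receiver $r$,
\[
d(s_{i+1},r)\le C_0^2\,120^{p_{i+1}-p_i}\,d(s_i,r).
\]
With powers proportional to $w_i=(8\beta C_0^{2\alpha})^i\,120^{\alpha p_i}$, every kept receiver therefore hears link $i+1$ at least $8\beta$ times as strongly as link $i$.

We have $\log(w_N/w_1)=O(|U|)$ and $|U|\ge k/4$. So the values $\log w_i$ are covered by $O(|U|/k)$ intervals of length $k/\nu-1$. One of these intervals contains $\Omega(k)$ of the values, and none contains more than $k$. Take the corresponding links, scale their powers so that the largest is $P$, and round down. Rounding at most halves a power, so the result is the required ladder.\qed
\end{proof}

\subsection{The Algorithm}

\begin{lemma}\label{lem:round}
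From $G$ we can compute in polynomial time a feasible set of expected size $\Omega(|G|/\log K)$.
\end{lemma}
\begin{proof}
Let $k_0$ be the least power of two that is at least $C'\log K$, where $C'$ is a large constant. We run one \emph{stage} for each power of two $k\in[k_0,1+6^\alpha K]$, in decreasing order. Stage $k$ removes $k$-stacks from a working copy of $G$ until none is left. Centers and blockers always refer to the original $G$. No $2k$-stack is present when stage $k$ starts, and no $k_0$-stack is present at the end.

\emph{Case 1: at least $|G|/2$ links are left.} Join two remaining links if $d(s_i,s_u)\le4\max\{b_i,b_u\}$. A link $u$ has fewer than $k_0$ neighbors $i$ with $b_i\ge b_u$, since $k_0$ of them would form a stack with center $s_u$. Greedy selection by increasing radius thus gives an independent set $I$ with $|I|\ge|G|/(2k_0)$.

If $i\in I$ was added to $G$ after $u\in I$, then both $\omega_i/\delta_{iu}^\alpha$ and $\omega_u/\delta_{iu}^\alpha$ are at most $f_{s_i,b_i}(s_u)$. By (G2), the set $I$ satisfies the hypotheses of Theorem~\ref{thm:pc}, which gives the required solution.

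\emph{Case 2: more than $|G|/2$ links were removed.} There are $O(\log K)$ stages, so some stage $k$ removed $N$ stacks with $Nk=\Omega(|G|/\log K)$. For each such stack $a$, let $x_a$ be its center and let $\rho_a$ be the radius of its middle link $v_{k/2}$. Say that two of these stacks $a,a'$ \emph{conflict} if $d(x_a,x_{a'})\le2\max\{\rho_a,\rho_{a'}\}$.

Suppose that $a'$ conflicts with $a$ and $\rho_{a'}\ge\rho_a$. Each of the top $k/4$ links $v$ of $a'$ has $b_v\ge10^{k/4}\rho_{a'}$, and hence
\[
d(s_v,x_a)\le\big(5-1/k+2\cdot10^{-k/4}\big)b_v\le\big(5-1/(2k)\big)b_v .
\]
Eight such stacks $a'$ would have formed a $2k$-stack with center $x_a$ at the start of the stage. So greedy selection by increasing $\rho_a$ gives at least $N/8$ stacks with no conflicts.

Consider two selected stacks $a,a'$ with middle links $v,v'$, where $v$ was added to $G$ later. By \eqref{eq:shift},
\[
\big(\rho_{a'}/d(x_a,x_{a'})\big)^\alpha\le\big(\rho_a/d(x_a,x_{a'})\big)^\alpha\le11^\alpha f_{s_v,b_v}(s_{v'}).
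\]
By (G2) and averaging, at least half of the selected stacks $a$ satisfy
\begin{equation}\label{eq:far}
\sum_{a'\ne a}\big(\rho_a/d(x_a,x_{a'})\big)^\alpha\le4\cdot11^\alpha K .
\end{equation}
Apply Lemma~\ref{lem:stack} to each of these stacks and activate all the resulting ladders.

For stack $a$ we have $b^*\le10^{-k/4}\rho_a$, so its ladder lies within $\rho_a/5$ of $x_a$. The ladders of $a$ and $a'$ are thus at least $d(x_a,x_{a'})/2$ apart. In particular they are disjoint, and together they hold $\Omega(Nk)$ links.

By \eqref{eq:far}, the outside signals at a receiver in the ladder of $a$ total $O(kKP/\rho_a^\alpha)$. The noise is $O(P/\rho_a^\alpha)$, since $\rho_a<10R_{\max}$. The floor of this ladder is at least
\[
\frac{2^{-k/\nu}P}{(40b^*)^\alpha}\ \ge\ \frac{2^{-k/\nu}\,10^{\alpha k/4}\,P}{(40\rho_a)^\alpha}\ \ge\ \frac{2^kP}{(40\rho_a)^\alpha}.
\]
Since $k\ge C'\log K$, Observation~\ref{obs:ladder} applies when $C'$ is large enough, and all the links succeed.\qed
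\end{proof}

\begin{proof}[of Theorem~\ref{thm:pic}]
Compute the solution of Fact~\ref{fact:hm}, the solution of Lemmas~\ref{lem:pack} and~\ref{lem:deep}, and, if $P>8$, the solution of Lemma~\ref{lem:round}. Return the largest.

Let $S$ be optimal. If at least half its links are deep, the second solution has expected size $\Omega(|S|)$. So assume that at least half are shallow. If $P\le8$, Lemma~\ref{lem:bounded} applies to the shallow links and the first solution suffices. Now let $P>8$.

Consider the feasible set formed by the weak links of $S$. Each of them has $P_i>P/8$ and $\sigma_i\in[\beta\eta,8\beta\eta)$. Let $j$ be one of them, and take $D_j$ within this set. By Observation~\ref{obs:basic}(d), only $O(1)$ links $i\in D_j$ have $d_{i,j}\le\gamma d_i$. The other links of $D_j$ have $P_{i,j}\in[\sigma_j,8\gamma^{-\alpha}\sigma_j]$, so by Observation~\ref{obs:basic}(a) there are $O(1)$ of these as well. Lemma~\ref{lem:bounded} shows that $S$ has $O(\OPT)$ weak links.

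By Lemma~\ref{lem:sweep}, $S$ has $O(|G|)$ shallow links that are not weak. Hence $|S|=O(\OPT+|G|)$. The larger of the first and third solutions therefore has expected size $\Omega(|S|/\log K)$, and $\log K=O(\log\log(4P))$.\qed
\end{proof}

\section{Conclusion}

Under uniform power, a constant fraction of the capacity offered by interference cancellation can be found efficiently in any metric, and a large gain requires a large uplink. With power control, in the plane and for $\alpha>2$, we lose a factor of $O(\log\log P_{\max})$.

The main open problem is to remove this factor. It arises only in Lemma~\ref{lem:round}, which uses stacks of a single size, and every other step loses a constant. It would also be interesting to extend Theorem~\ref{thm:pic} to general metrics. Finally, our algorithms are centralized. What feedback or incentives would allow self-interested links to reach solutions of the same quality?

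\begin{thebibliography}{99}

\bibitem{AD09} M.~Andrews and M.~Dinitz. Maximizing capacity in arbitrary wireless networks in the SINR model: Complexity and game theory. In \emph{INFOCOM}, 2009.

\bibitem{AM11} E.~I. \'Asgeirsson and P.~Mitra. On a game theoretic approach to capacity maximization in wireless networks. In \emph{INFOCOM}, 2011. arXiv:1008.1556.

\bibitem{ACH12} C.~Avin, A.~Cohen, Y.~Haddad, E.~Kantor, Z.~Lotker, M.~Parter, and D.~Peleg. SINR diagram with interference cancellation. In \emph{SODA}, 2012. arXiv:1309.3193.

\bibitem{Din10} M.~Dinitz. Distributed algorithms for approximating wireless network capacity. In \emph{INFOCOM}, 2010.

\bibitem{DP13} M.~Dinitz and M.~Parter. Braess's paradox in wireless networks: The danger of improved technology. In \emph{DISC}, 2013. arXiv:1308.0173.

\bibitem{FNV14} M.~Frazier, F.~Nazarov, and I.~E. Verbitsky. Global estimates for kernels of Neumann series and Green's functions. \emph{J. London Math. Soc.}, 2014. arXiv:1403.3945.

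\bibitem{GHWW09} O.~Goussevskaia, M.~M. Halld\'orsson, R.~Wattenhofer, and E.~Welzl. Capacity of arbitrary wireless networks. In \emph{INFOCOM}, 2009.

\bibitem{GW12} O.~Goussevskaia and R.~Wattenhofer. Scheduling wireless links with successive interference cancellation. In \emph{ICCCN}, 2012.

\bibitem{HM11} M.~M. Halld\'orsson and P.~Mitra. Wireless capacity with oblivious power in general metrics. In \emph{SODA}, 2011. arXiv:1010.4249.

\bibitem{HM12} M.~M. Halld\'orsson and P.~Mitra. Wireless capacity and admission control in cognitive radio. In \emph{INFOCOM}, 2012. arXiv:1111.5200.

\bibitem{K11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In \emph{SODA}, 2011. arXiv:1007.1611.

\bibitem{K12} T.~Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.

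\bibitem{MG11} M.~Mollanoori and M.~Ghaderi. On the complexity of wireless uplink scheduling with successive interference cancellation. In \emph{Allerton}, 2011.

\bibitem{YAC13} D.~Yuan, V.~Angelakis, L.~Chen, E.~Karipidis, and E.~G. Larsson. On optimal link activation with interference cancellation in wireless networking. \emph{IEEE Trans. Vehicular Technology}, 2013. arXiv:1112.1314.

\end{thebibliography}

\end{document}
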